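# How Far Beyond Full-Rank Actions? Sharp Thresholds for Identifying POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that plans for goals chosen after learning needs the transition and observation matrices of its environment. Shaw, Manderson, Kessens and Roy recover these matrices when some actions have full rank and the Hankel rank equals the number of states. We determine how far both requirements can be relaxed for generic POMDPs. Suppose there are $n$ states and $m$ observations, and action $a$ has rank $r_a$. When the Hankel rank is $n$, the POMDP is generically identifiable exactly when $n\le(m-1)\sum_a(r_a-1)$, apart from one explicit family of exceptions. Our main result shows that identifiability continues past the Hankel rank. If all actions have rank $r\ge2$, the number of states can exceed the Hankel rank by the factor
$$\theta=\frac{mr-1}{2r+m-2}$$
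whenever this is greater than one. Beyond that point, almost every POMDP shares its Hankel matrix with a continuum of others. Once the number of actions exceeds a polynomial in $r$ and $m$, our bounds decide all but at most two values of $n$.

## 1 Introduction

Many useful actions erase information. Pushing a part against a wall or emptying a tray sends many states to a few outcomes, so the transition matrix has low rank. We ask whether an agent with only such actions can still learn the Partially Observable Markov Decision Process (POMDP) that describes its environment.

Predictive State Representations (PSRs) can be learned by factoring a Hankel matrix of observable probabilities [7], but they do not give the transition and observation matrices. Tensor methods do, provided every transition matrix and observation matrix has full rank [4, 11]. Shaw et al. [17] weaken this condition. They recover the model up to the partition of states induced by the observation distributions of the full-rank actions.

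Two restrictions remain. Without a full-rank action, their partition has a single block. They also assume that the Hankel rank equals the number of states, and they name this as a limitation. Decomposing the tensor of one action at a time does not remove these restrictions: for an action of rank $r$, such a decomposition is never unique with more than $mr$ states.

We show that neither restriction is necessary, and we locate the thresholds that replace them. Each action gives weak evidence about every state, and this evidence accumulates across actions. For example, take $A$ actions of rank two and eight observations. The Hankel rank is at most $2A$. For large $A$, almost every such POMDP with at most $3A-1$ states is identifiable, and almost none with at least $3A+1$ states is.

Identifiability here is against all POMDPs with at most as many states, whatever the ranks of their actions. The impossibility results apply to every learning algorithm.

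## 2 Problem Setting

We use the conventions of [17]. A POMDP has $n\ge2$ states, $A$ actions and $m\ge2$ observations. Action $a$ has a row-stochastic transition matrix $T^a$ and a row-stochastic $n\times m$ observation matrix $\mathrm{Obs}^a$. The observation is emitted on leaving a state. We write $O^{ao}$ for the diagonal matrix that holds column $o$ of $\mathrm{Obs}^a$.

Let $b$ be the initial distribution. For a string $(a_1,o_1,\dots,a_k,o_k)$, put $M=O^{a_1o_1}T^{a_1}\cdots O^{a_ko_k}T^{a_k}$. The string indexes the row $b^TM$ of $\mathbf{Forw}$ and the column $M\mathbf 1$ of $\mathbf{Back}$. Row indices are called histories and column indices tests. The Hankel matrix is $\mathcal H=\mathbf{Forw}\cdot\mathbf{Back}$. For the true POMDP we take $b=b_\pi$, the stationary distribution under uniformly random actions.

**Definition 1.** A POMDP with $n$ states is *identifiable* if every POMDP with at most $n$ states, any initial distribution and the same Hankel matrix is a relabeling of it.

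Fix ranks $1\le r_a\le n$, and let $R=\sum_a r_a$. A stochastic matrix of rank $r_a$ can be written as
$$T^a=U^aV^a,\qquad U^a\in\mathbb R^{n\times r_a},\quad V^a\in\mathbb R^{r_a\times n},$$
where both factors have unit row sums. To see this, let $V^a$ consist of $r_a$ independent rows of $T^a$.

Our parameter space consists of all $(U^a,V^a,\mathrm{Obs}^a)_a$ with unit row sums for which every $T^a$ and $\mathrm{Obs}^a$ is entrywise positive. It is a nonempty open subset of an affine space. A property holds for a *generic* POMDP if it holds outside the zero set of a nonzero polynomial on this space.

## 3 Factoring Predictive State Representations

### 3.1 State Features and the Core Matrix

Let $u_s^a\in\mathbb R^{r_a-1}$ and $w_s^a\in\mathbb R^{m-1}$ be row $s$ of $U^a$ and of $\mathrm{Obs}^a$, each with its last entry removed. The *feature vector* of state $s$ is
$$z_s=\Big(1,\ \big(u_s^a,\ w_s^a,\ u_s^a\otimes w_s^a\big)_a\Big).\tag{1}$$
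It has $N=1+\sum_a(mr_a-1)$ coordinates, and $N>R$.

Let $X\subset\mathbb C^N$ be the set of all vectors of the form (1), with complex $u^a$ and $w^a$. Its coordinates are distinct monomials, so $X$ spans $\mathbb C^N$. Its codimension in the hyperplane where the first coordinate is 1 equals
$$c=N-1-\dim X=(m-1)\sum_a(r_a-1).$$

Stack the $z_s$ into an $n\times N$ matrix $Z$, and stack the $V^a$ into an $R\times n$ matrix $V$. We call $VZ$ the *core matrix*. Up to a fixed linear change of coordinates, it lists the entries of all the matrices $VO^{ao}U^a$.

**Lemma 1.** *A generic POMDP has the following properties.*

1. *For each $a$, the matrices $V^aO^{ao}U^a$ generate the algebra of all $r_a\times r_a$ matrices.*
2. *$\mathbf{Forw}$ has the same row space as $V$, and $\mathbf{Back}$ has the same column space as $Z$. Their ranks are $\min(n,R)$ and $\min(n,N)$.*

Thus the rank assumption of [17] holds generically exactly when $n\le R$.

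### 3.2 Identifiability as Uniqueness of a Factorization

Call the factorization $VZ$ *unique* if every factorization $VZ=V'Z'$, where $Z'$ has $n$ rows in $X$ and $V'$ is arbitrary, is obtained from it by permuting the states.

**Proposition 1.**

1. *Two points of the parameter space with the same core matrix have the same Hankel matrix.*
2. *Suppose $n\le R$, or suppose $n\le N$ and every $r_a\ge2$. Then a generic POMDP whose factorization $VZ$ is unique is identifiable.*

## 4 Recovering POMDPs Without Full-Rank Actions

**A running example.** A state is a pair of bits $xy$. Each of two actions reports one bit and then redraws the state.

- After the first action reports $x$, the new bits have means $(\frac12,\frac14)$ if $x=0$ and $(\frac13,\frac14)$ if $x=1$.
- After the second action reports $y$, they have means $(\frac12,\frac14)$ if $y=0$ and $(\frac12,\frac18)$ if $y=1$.

Means $(\mu_1,\mu_2)$ are realized on the states $\{00,10,01\}$ by the probabilities $(1-\mu_1-\mu_2,\mu_1,\mu_2)$. They are also realized on $\{00,10,11\}$ by $(1-\mu_1,\mu_1-\mu_2,\mu_2)$. These two POMDPs share a Hankel matrix of rank three, although neither has aliased states.

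Geometrically, each action confines the possible states to a conic in the plane of beliefs, and two conics meet in four points. A third generic action of rank two removes the extra point.

### 4.1 Recovery up to the Hankel Rank

**Theorem 1.** *Let $n\le R$. A generic POMDP is identifiable if*

- *$n\le c$, or*
- *$n=c+1$, exactly one action has rank $r_a>1$, and $\min(r_a,m)=2$ for this action.*

*In every other case, a nonempty open set of POMDPs is not identifiable.*

If there are at least three observations and every action has rank at least two, then $c\ge R$. In that case, the rank assumption of [17] is generically sufficient by itself. The exceptional family includes a single full-rank action with binary observations. The running example has $n=c+1$ and is not exceptional.

### 4.2 Recovery Beyond the Hankel Rank

Now let all actions have the same rank $r\ge2$, so that $R=Ar$. Define
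$$\theta=\frac{mr-1}{2r+m-2},\qquad D=R+\dim X=A(2r+m-2),$$
$$n^*=\frac{RN}{D}=\theta R+\frac{r}{2r+m-2}.$$
Note that $n^*\le\theta R+\frac12$.

**Theorem 2.** *There is a polynomially bounded function $A_0(r,m)$ with the following property. A generic POMDP with $n>R$ states is identifiable if*

*(a) $n\le\theta R-1$ and $A\ge A_0(r,m)$, or*

*(b) $n\le n^*-D$, for any $A$.*

These POMDPs have Hankel rank $R$, so the SVD of the Hankel matrix undercounts their states. The Hankel matrix still determines the number of states and every transition and observation probability. When $r=m$, the factor $\theta$ is about $r/3$. Part (b) then reaches a fraction $1-O(1/r)$ of $n^*$ for every number of actions.

### 4.3 Combining the Evidence of Many Actions

If $v_s$ is column $s$ of $V$, then $VZ=\sum_s v_s\otimes z_s$. The tangent directions to $X$ at $z$ form the space
$$L_z=\Big\{\Big(0,\ \big(\dot u^a,\ \dot w^a,\ \dot u^a\otimes w^a+u^a\otimes\dot w^a\big)_a\Big)\Big\}.$$
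First-order changes of one summand $v\otimes z$ therefore fill the $D$-dimensional space
$$\Lambda(v,z)=(\mathbb C^R\otimes z)\oplus(v\otimes L_z).$$
We call subspaces *independent* if their sum is direct.

**Proposition 2.** *For general complex $(v_s,z_s)$, the spaces $\Lambda(v_1,z_1),\dots,\Lambda(v_n,z_n)$ are independent if*

*(a) $\theta>1$, $A\ge A_0(r,m)$ and $n\le\theta R$, or*

*(b) $n\le n^*-D+1$.*

A theorem of Massarenti and Mella [14] turns this local statement into global uniqueness, at the cost of one state.

Part (a) is the main step. We split the actions into batches of bounded size and assign each state to one batch. We then send the features of each state to infinity within its own batch, which decouples the batches. In one batch, the question becomes linear in $V$. A dimension count settles it once we show that no proper subspace captures too large a share of the tangent directions.

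**Summary.** Generic POMDPs can be identified with no full-rank action and with many more states than the Hankel rank. They can then also be estimated consistently from one trajectory. Strings of length at most $2n-1$ determine the Hankel matrix among $n$-state POMDPs [15], and these POMDPs form a compact set. Hence the $n$-state POMDP closest to the empirical probabilities of those strings converges to the truth, up to relabeling.

## 5 On the Necessity of the Thresholds

The impossibility example of [17] uses states with equal observation distributions. Above our thresholds, identification fails for almost every POMDP, although all its states have different observation distributions.

**Theorem 3.** *Suppose that $c+2\le n\le R$, or that all actions have rank $r\ge2$ and $n>n^*$. Then a generic POMDP shares its Hankel matrix with a continuum of $n$-state POMDPs, no two of which are relabelings of each other.*

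For equal ranks $2\le r\le n$, the three theorems give the following picture.

| Case | Generically identifiable | Generically not identifiable |
|---|---|---|
| $m=2$ | $n\le R-A$ | $n\ge R-A+2$ |
| $r=2$, $m=3$ | $n\le R$ | $n\ge R+1$ |
| all others, with $A\ge A_0(r,m)$ | $n\le\theta R-1$ | $n>\theta R+\frac12$ |

## 6 Related Work

Generic identifiability of hidden Markov models (HMMs) is studied in [3, 12], where a generic transition matrix has full rank. Siddiqi et al. [18] learn predictive models of reduced-rank HMMs and raise the problem of recovering the stochastic matrices. The closest work on POMDPs is [17]. Zhang et al. [20] have since given finite-sample parameter bounds under conditioning assumptions on the transition and observation kernels. Zubia and Jansen [21] study the complexity of deciding identifiability for HMMs. To our knowledge, the thresholds above are new.

For one action, factoring the core matrix is the decomposition of an $r\times r\times m$ tensor, and our bounds reduce to known ones [5, 6]. For several actions it is a normalized coupled tensor decomposition. Sørensen and De Lathauwer [19] give sufficient conditions for the uniqueness of coupled decompositions.

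Several ideas in the proofs are borrowed. The positive half of Theorem 1 is the usual trisecant argument [9, 10], and Theorem 3 is a parameter count. Proposition 2(b) adapts the stationarity argument of Blomenhofer and Casarotti [5], which goes back to Ådlandsvik, to a reducible representation. In Proposition 2(a), specializing points to split a tangent-space computation is standard [1]. The subspace inequality and dimension count there are modeled on those for quiver representations [13, 16]. The decoupling of the actions, and the bound it yields, are our main contribution.

## 7 Conclusion and Future Work

We have found how many states a generic POMDP with low-rank actions can have while remaining identifiable. The answer is exact up to the Hankel rank. Beyond the Hankel rank it is exact to within two states, for sufficiently many actions of equal rank.

Our results concern identifiability. We give no polynomial-time algorithm or finite-sample bound. They also do not cover special families, such as POMDPs whose actions all share one sensor. The exact threshold beyond the Hankel rank remains open for few actions and for unequal ranks.

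## A Appendix: Omitted Proofs

### A.1 Results from Algebraic Geometry

Varieties are complex, and *general* means outside a proper closed subvariety. A projective variety is *nondegenerate* if it lies in no hyperplane.

**Fact 1 (general position [2, Ch. III]).** Let $\bar X$ be an irreducible nondegenerate projective variety of codimension $c\ge1$. A general projective $c$-plane meets $\bar X$ in exactly $\deg\bar X$ points, and any $c+1$ of them are linearly independent.

The reference treats curves, and the general case follows by cutting with general hyperplanes. In particular, the span of $c+1$ general points of $\bar X$ is a general $c$-plane.

**Fact 2 ([14, Theorem 1.5], with Terracini's lemma).** Let $Y$ be the affine cone over an irreducible nondegenerate projective variety whose Gauss map is generically finite. Suppose the tangent spaces to $Y$ at $n+1$ general points are independent. Then a sum of $n$ general points of $Y$ has no other expression as a sum of $n$ points of $Y$, up to order.

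The Gauss map sends a smooth point to its tangent space.

**Fact 3 (Borel's fixed point theorem [8, Theorem 10.4]).** A connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.

Uniqueness of $VZ$ is unaffected by rescaling the rows of $V$. Also, our real parameter space is Zariski dense in its complexification. So uniqueness for general complex $(V,Z)$ implies uniqueness for a generic POMDP.

### A.2 Proof of Lemma 1

Generating the full algebra is a Zariski open condition. It suffices to give one example with unit row sums, which need not be positive.

Let the first $r_a$ rows of $U^a$ form the identity. Let $V^a=(T_0\ \ 0)$, with $T_0$ positive, stochastic and invertible. Then $V^aO^{ao}U^a=T_0O_0^o$, where $O_0^o$ is the leading block of $O^{ao}$. The algebra contains the sum $T_0$, hence $T_0^{-1}$, hence every $O_0^o$. Choose one $O_0^o$ with distinct diagonal entries. The algebra then contains each diagonal matrix unit $E_{ii}$, and so each $E_{ii}T_0E_{jj}$. This proves part 1.

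The row of a history ending in action $a$ lies in the row space of $V^a$. The row $b_\pi^T$ lies in that of $V$ by stationarity. Conversely, the histories that use only action $a$ give the rows
$$b_\pi^TO^{ao_1}U^a\,(V^aO^{ao_2}U^a)\cdots(V^aO^{ao_k}U^a)\,V^a.$$
Since $b_\pi^TU^a\ne0$, part 1 shows that these span the row space of $V^a$.

In the same way, since $V^a\mathbf 1\neq0$, the tests beginning with $(a,o)$ span exactly the column space of $O^{ao}U^a$. Together these give the column space of $Z$, which contains $\mathbf 1$. The ranks follow because $V$ is generic and $X$ spans $\mathbb C^N$. ∎

### A.3 Proof of Proposition 1

**Part 1.** Place the $U^a$ side by side in a matrix $U$. The average transition matrix is $UV/A$. Put $\beta^T=b_\pi^TU/A$, so that
$$b_\pi^T=\beta^TV,\qquad \beta^T=\beta^TVU/A.$$
If $V'Z'=VZ$, then $V'U'=VU$. Hence $\beta^TV'$ sums to one and is fixed by $U'V'/A$, so it is the stationary distribution of the second POMDP. In the first POMDP, a string has probability
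$$\beta^T(VO^{a_1o_1}U^{a_1})(V^{a_1}O^{a_2o_2}U^{a_2})\cdots(V^{a_{k-1}}O^{a_ko_k}U^{a_k})\mathbf 1.$$
The same formula holds in the second with primed matrices. Each factor in parentheses is determined by the core matrix.

**Part 2.** Let primes denote any POMDP with at most $n$ states and the same Hankel matrix. By adding unreachable states, we may assume it has exactly $n$.

By Lemma 1, the rows of $V\,\mathbf{Back}$ lie in the row space of $\mathcal H$. So $V\,\mathbf{Back}=V'\,\mathbf{Back}'$ for some real matrix $V'$. Restricting to tests that begin with $(a,o)$ gives
$$VO^{ao}U^a\,(V^a\,\mathbf{Back})=V'O'^{ao}\,(T'^a\,\mathbf{Back}').\tag{2}$$

Let $F$ be the row space of $\mathbf{Back}'$, and let $F_a\subseteq F$ be that of $V^a\,\mathbf{Back}$. The $r_a$ rows of $V^a\,\mathbf{Back}$ are independent and equal 1 at the empty test. Choose a linear map $\Gamma_a:F\to\mathbb R^{r_a}$ such that

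- it sends these rows to the unit vectors, and
- the entries of $\Gamma_a(f)$ sum to the value of $f$ at the empty test.

Apply $\Gamma_a$ to the rows of $T'^a\,\mathbf{Back}'$. This gives a matrix $U'^a$ with unit row sums, and (2) becomes $VO^{ao}U^a=V'O'^{ao}U'^a$. Thus $VZ=V'Z'$.

By uniqueness, after relabeling we have $V'=V$, $\mathrm{Obs}'^a=\mathrm{Obs}^a$ and $U'^a=U^a$. The rows of $\mathrm{Obs}^a$ are distinct, so the relabeling does not depend on the maps $\Gamma_a$.

We claim that every row $f$ of $T'^a\,\mathbf{Back}'$ lies in $F_a$. If $n\le R$, sum (2) over $o$ and use the left inverse of $V'$. Otherwise $r_a\ge2$. If $f\notin F_a$, we could then choose $\Gamma_a(f)$ in more than one way, which contradicts $U'^a=U^a$.

It follows that $T'^a\,\mathbf{Back}'=U^aV^a\,\mathbf{Back}=T^a\,\mathbf{Back}$. Multiplying by $O^{ao}$ shows that $\mathbf{Back}'$ and $\mathbf{Back}$ agree on every nonempty test. They also agree on the empty test. Since $\mathbf{Back}$ has rank $n$, we get $T'^a=T^a$ and $b'=b_\pi$. ∎

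### A.4 Proof of Theorem 3

The parameter space has dimension $R(n-1)+n\dim X$. We compare this with the dimension of the set of core matrices.

If $n\le R$, the rows of a core matrix are $R$ points in an $(n-1)$-dimensional affine subspace of an $(N-1)$-dimensional affine space. Core matrices therefore have dimension at most $n(N-n)+R(n-1)$. The difference is at least $n(n-1-c)$, which is positive for $n\ge c+2$.

In every case, the first column of a core matrix is $\mathbf 1$, so the dimension is at most $R(N-1)$. The difference is at least $nD-RN$, which is positive for $n>n^*$.

At a generic point, the Jacobian of $(V,Z)\mapsto VZ$ has locally constant rank. The fiber through that point is therefore locally a manifold of positive dimension. All its points have the same Hankel matrix by Proposition 1.

Suppose two nearby points of the fiber define the same labeled POMDP. Then $U'^a=U^aG_a$ and $V'^a=G_a^{-1}V^a$ for invertible matrices $G_a$. Equality of the core matrices makes $G_a$ commute with every $V^aO^{ao}U^a$. By Lemma 1 it is scalar, and the row sums force $G_a=I$. So distinct nearby points give distinct labeled POMDPs. Each has only finitely many relabelings. ∎

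### A.5 Proof of Theorem 1

Write $p_a=r_a-1$ and $q=m-1$. Let $\bar X$ be the projective closure of $X$. The variety $X$ is a product of affine charts of the Segre varieties $\mathbb P^{p_a}\times\mathbb P^q$. Degrees multiply under products of affine varieties, so
$$\deg\bar X=\prod_a\binom{p_a+q}{q}\ \ge\ \prod_a(1+p_aq)\ \ge\ 1+c.$$
Here we used $\binom{p+q}{q}=\sum_k\binom pk\binom qk$. For $c\ge1$, equality holds throughout exactly when one $p_a$ is nonzero and $\min(p_a,q)=1$ for it. This is the exceptional family.

**The identifiable cases.** Since $n\le R$, the row space of $VZ$ is $\mathrm{span}(z_1,\dots,z_n)$, which has dimension $n$. In any other factorization, the rows of $Z'$ are a basis of this space. It suffices to show that the space contains no other point of $X$.

For $n\le c$, add general points until there are $c+1$. Another point in the span of the first $n$ would contradict Fact 1. In the exceptional case, $n=c+1=\deg\bar X$, and Fact 1 leaves no room for another point. Proposition 1 finishes both cases.

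**The remaining cases.** Theorem 3 covers $n\ge c+2$. Suppose then that $n=c+1<\deg\bar X$.

Let $\mathcal D$ be the set of tuples $(\mu,z_0,\dots,z_n)$ with $z_s\in X$ such that all $\mu_s\ne0$, $\sum_s\mu_sz_s=0$, and the vectors $(1,u_s^a)$ span $\mathbb C^{r_a}$ for each $a$. Such a tuple is obtained in three steps:

1. Choose $\mu$ with $\sum_s\mu_s=0$.
2. Choose the $u_s^a$ with $\sum_s\mu_su_s^a=0$.
3. Choose the $w_s^a$ with $\sum_s\mu_s(1,u_s^a)\otimes w_s^a=0$.

Each step solves a linear system of constant rank, subject to open conditions. So $\mathcal D$ is smooth and irreducible, and its real points are Zariski dense.

A general $c$-plane misses $\bar X\setminus X$. By Fact 1, the span of general $z_1,\dots,z_n$ therefore contains another point $z_0\in X$, with all coefficients nonzero. So the projection $\mathcal D\to X^n$ that forgets $\mu$ and $z_0$ is dominant. By symmetry, the same holds with any other $z_s$ in place of $z_0$.

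Choose a real point of $\mathcal D$ at which all these projections are submersions and, for each $a$, the $w_s^a$ are distinct. Contract the $w_s^a$ affinely toward the uniform distribution. This preserves these properties and makes all observation probabilities positive. Since $\sum_s\mu_s=0$, we may renumber so that $\mu_0\mu_1<0$.

Let $Z$ have rows $z_1,\dots,z_n$, and let $Z'$ have rows $z_0,z_2,\dots,z_n$. Then $Z'=PZ$, where $P$ differs from the identity only in its first row. Moreover $P\mathbf 1=\mathbf 1$ and $P_{11}=-\mu_1/\mu_0>0$.

Take a positive distribution $\beta$ whose first entry is so small that $\beta^TP$ is positive. Let every row of $V'$ be $\beta^T$, and put $V=V'P$. Both $(V,Z)$ and $(V',Z')$ lie in the parameter space, and they have the same core matrix. They are not relabelings of each other, since only the second has the observation row $w_0^a$.

By the submersion property, $z_0$ and $P$ can be continued continuously to all real $Z$ nearby. Setting $V'=VP^{-1}$ gives a second POMDP for every parameter point near $(V,Z)$. ∎

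### A.6 Proof of Proposition 2(a)

Put $p=r-1$, $q=m-1$, $\delta=p+q$ and $d=pq+\delta$. Then $\theta=d/(r+\delta)$. Define
$$\eta=\frac{(\theta-1)\delta}{pq},\qquad\text{so that}\qquad 1-\eta=\frac{\theta r}{pq}.$$
Since $\theta>1$, we have $0<\eta<1$.

Consider a batch of $B$ actions. Their feature coordinates, without the constant coordinate, form a space $E$ of dimension $Bd$. Within a batch, $z$ and $L_z$ denote restrictions to $E$. The coordinates $u_i^aw_j^a$ are the *product coordinates*. Put
$$t=\dim L_z=B\delta,\qquad h=\lfloor\theta rB\rfloor\le Bpq,\qquad \ell=Bd-h\ge\theta t.$$

Let $S$ be the span of the product parts $(0,0,u^a\otimes w^a)_a$ of $h$ general points. Then $\dim S=h$, and $L_z\cap S=0$ for every $z$. Write $\bar E=E/S$, which has dimension $\ell$, and let $\bar L_z$ be the image of $L_z$. For a subspace $K\subseteq\bar E$, define
$$t_K=\min_z\dim(\bar L_z\cap K).$$
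For fixed $K$, general $z$ attains this minimum.

**Lemma 2.** *If $\eta(1-\eta)B>\delta(pq+1)$, then $\theta t_K<\dim K$ for every subspace $K$ other than $0$ and $\bar E$.*

*Proof.* **Specializing $S$.** Fix $0<j<\ell$. Consider pairs of subspaces $S\subset\hat K$ of dimensions $h$ and $h+j$, where $S$ lies in the product coordinates and $\dim(L_z\cap\hat K)\ge j/\theta$ for all $z$. These pairs form a closed subset of a product of Grassmannians. Hence the spaces $S$ for which the lemma fails form a closed set. It suffices to prove the lemma for one $h$-dimensional $S$ spanned by product parts.

Write $h=\sum_{i\le p,\,j\le q}h_{ij}$, where each $h_{ij}$ is $(1-\eta)B$ rounded up or down. For fixed $i,j$, the coordinates $(u_i^aw_j^a)_a$ form a copy of $\mathbb C^B$. Choose a general subspace $C_{ij}$ of dimension $h_{ij}$ in it, and take $S=\bigoplus C_{ij}$. Every vector of $C_{ij}$ is a product part.

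The codimensions $\gamma_{ij}=B-h_{ij}$ satisfy
$$|\gamma_{ij}-\eta B|\le1,\qquad\sum_{i,j}\gamma_{ij}\ge\eta Bpq.$$
Any $\gamma_{ij}$ unit vectors of $\mathbb C^B$ are independent modulo $C_{ij}$.

**Specializing $K$.** Let $G$ be generated by the following linear maps of $E$:

- scalings that multiply the coordinates $u_i^a$, $w_j^a$ and $u_i^aw_j^a$ by nonzero numbers $\sigma_i$, $\tau_j$ and $\sigma_i\tau_j$, for all $a$ at once;
- shears $(x,y,M)\mapsto(x,y,M+x\otimes\beta+\alpha\otimes y)$ in the coordinates of one action.

The group $G$ is connected and solvable. It preserves $S$. It also permutes the spaces $L_z$, since a shear replaces $(u^a,w^a)$ by $(u^a+\alpha,w^a+\beta)$. The violating subspaces $K$ of a given dimension form a closed $G$-invariant subset of a Grassmannian. By Fact 3, we may assume that $K$ is $G$-invariant.

The scalings have distinct characters $\sigma_i$, $\tau_j$ and $\sigma_i\tau_j$. Therefore
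$$K=\bigoplus_iK_i\ \oplus\ \bigoplus_jK'_j\ \oplus\ \bigoplus_{i,j}K_{ij},$$
with $K_i,K_j'\subseteq\mathbb C^B$ and $K_{ij}\subseteq\mathbb C^B/C_{ij}$. Let $x_i=\dim K_i$ and $y_j=\dim K_j'$. Taking $z=0$ shows that $t_K\le\sum x_i+\sum y_j$.

Suppose some vector of $K_i$ or $K'_j$ has a nonzero entry at action $a$. A shear then shows that $K_{ij}$ contains the image of the $a$-th unit vector. Hence $\dim K_{ij}\ge\min(\gamma_{ij},\max(x_i,y_j))$. Using $\eta pq/\delta=\theta-1$, we obtain
$$\dim K-\theta t_K\ \ge\ \sum_{i,j}e_{ij},\qquad e_{ij}=\min\big(\gamma_{ij},\max(x_i,y_j)\big)-\eta\,\frac{px_i+qy_j}{p+q}.$$

**The inequality.** If all $x_i$ and $y_j$ vanish, then $t_K=0<\dim K$. If they all equal $B$, then $K=\bar E$. Otherwise we show that $\sum e_{ij}>0$, in three cases.

*Case 1: $\max(x_i,y_j)\le\gamma_{ij}$ for all $i,j$.* Then $e_{ij}\ge(1-\eta)\max(x_i,y_j)$. These bounds are nonnegative, and at least one is positive.

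*Case 2: $\max(x_i,y_j)\ge\gamma_{ij}$ for all $i,j$.* The minima sum to at least $\eta Bpq$, and the subtracted terms sum to less than that.

*Case 3: neither holds.* Some pair $(x_i,y_j)$ has both entries below $\eta B+1$, and another has an entry above $\eta B-1$. Combining them gives a pair with one entry above $\eta B-1$ and the other below $\eta B+1$. Its weighted mean is at most $B-((1-\eta)B-1)/\delta$, so its term is at least $\eta(1-\eta)B/\delta-2$.

Every other term is at least $-1$, because $\min(\gamma_{ij},x)\ge\eta x-1$ for $0\le x\le B$. The sum is at least $\eta(1-\eta)B/\delta-pq-1$, which is positive. ∎

Since $\theta=d/(r+\delta)$, Lemma 2 gives
$$\theta t_K\le\dim K-\frac1{r+\delta}.\tag{3}$$

**Lemma 3.** *Assume the hypothesis of Lemma 2. Let $h\le n\le\theta R$ and $R\ge3(r+\delta)(Bd)^3$. Let $\bar L_1,\dots,\bar L_h$ be arbitrary $t$-dimensional subspaces of $\bar E$. For $s>h$, let $\bar L_s=\bar L_{z_s}$ with $z_s$ general. Then the $n$ spaces $v_s\otimes\bar L_s$ are independent for general $V$.*

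*Proof.* Call an index $s>h$ *exceptional* for $K$ if $\dim(\bar L_s\cap K)>t_K$. For fixed $K$, this is a proper closed condition on $z_s$. Making $k$ given indices exceptional therefore has codimension at least $k$. The subspace $K$ has at most $\ell^2$ parameters. So, for general $z_{h+1},\dots,z_n$, no $K$ has more than $\ell^2$ exceptional indices.

A dependency is a nonzero $x=(x_s)\in\bigoplus_s\bar L_s$ with $\sum_sv_s\otimes x_s=0$. If the $x_s$ span a space $K$ of dimension $j$, this equation imposes exactly $Rj$ independent linear conditions on $V$.

We claim that the set of all $x\in\bigoplus_s\bar L_s$ whose span has dimension $j$ has dimension at most $Rj$. For $j=\ell$, its dimension is at most $nt\le\theta Rt\le R\ell$. For $0<j<\ell$, first choose $K$, and then choose each $x_s\in\bar L_s\cap K$. By (3), the dimension is at most
$$\ell^2+\max_{\dim K=j}nt_K+(h+\ell^2)t\ \le\ Rj-\frac R{r+\delta}+3(Bd)^3\ \le\ Rj.$$

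Rescaling $x$ does not change the conditions on $V$. So the matrices $V$ that admit a dependency form a set of dimension at most $Rn-1$. ∎

**Forming the batches.** Let $B_1$ be the least multiple of $r+\delta$ that satisfies the hypothesis of Lemma 2. Set
$$A_0=3(r+\delta)(2B_1d)^3.$$
Both $\eta$ and $1-\eta$ are at least $1/(pq(r+\delta))$, so $A_0$ is polynomially bounded.

Let $A\ge A_0$. It suffices to treat $n=\lfloor\theta R\rfloor$. Independence is an open condition, so we need only one independent configuration.

Split the actions into batches of size $B_1$, except that the last has size in $[B_1,2B_1)$. Since $\theta rB_1$ is an integer, the numbers $h_g=\lfloor\theta rB_g\rfloor$ add up to $n$. Partition the states into sets $I_g$ with $|I_g|=h_g$.

For every state $s$ and batch $g$, choose a general feature vector $z_s^g\in E_g$, with tangent space $L_s^g$. Let $S_g^0=\mathrm{span}(z_s^g:s\in I_g)$, and let $S_g$ be the span of the product parts of these vectors. For $s\in I_g$,
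$$\dim(S_g^0+L_s^g)=h_g+t_g.\tag{4}$$
Indeed, $z_s^g\notin L_s^g$, because the tangent vector with linear part $(u,w)$ has product part $2u\otimes w$. Each further general point adds one dimension, since the features span $E_g$ and $h_g+t_g\le\dim E_g$.

**Sending features to infinity.** Let $\Delta_\lambda$ multiply the linear coordinates by $\lambda$ and the product coordinates by $\lambda^2$. It maps feature vectors to feature vectors, and $L_{\Delta_\lambda z}=\Delta_\lambda L_z$. Give state $s$ the feature $\Delta_\lambda z_s^g$ in the batch with $s\in I_g$, and the feature $z_s^g$ in every other batch.

All limits below are taken in a Grassmannian as $\lambda\to\infty$. They exist because the subspaces depend rationally on $\lambda$. We have $\Delta_\lambda S_g^0\to S_g$. Define subspaces of $E_g/S_g$ by
$$\bar L_s^g=\begin{cases}\big(\lim\Delta_\lambda(S_g^0+L_s^g)\big)/S_g,&s\in I_g,\\ (S_g+L_s^g)/S_g,&s\notin I_g.\end{cases}$$
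By (4), they all have dimension $t_g$. By Lemma 3, we can fix one $V$ such that, in every batch, the $n$ spaces $v_s\otimes\bar L_s^g$ are independent. Put
$$W_g=\mathbb C^R\otimes S_g^0+\sum_{s\in I_g}v_s\otimes L_s^g,\qquad W_g'=\sum_{s\notin I_g}v_s\otimes L_s^g.$$

Let $\Delta_\lambda$ act on the second tensor factor. The limit of $\Delta_\lambda W_g$ contains $\mathbb C^R\otimes S_g$. Modulo that space, it contains $\bigoplus_{s\in I_g}v_s\otimes\bar L_s^g$. This accounts for $Rh_g+h_gt_g$ dimensions, which is the most that $W_g$ can have. So we have described the whole limit, and two things follow:

- the sums defining $W_g$ and $W'_g$ are direct;
- the limit of $\Delta_\lambda W_g$ meets $W_g'$ only in zero.

Also $\|\Delta_\lambda\xi\|\ge\lambda\|\xi\|$ for $\lambda\ge1$. Hence there is a constant $\kappa>0$ such that, for all large $\lambda$,
$$\|\Delta_\lambda\xi+\xi'\|\ge\kappa\lambda\|\xi\|\qquad\text{for all }\xi\in W_g,\ \xi'\in W_g'.\tag{5}$$

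**Decoupling.** Take a relation $\sum_s(\dot v_s\otimes z_s+v_s\otimes\dot z_s)=0$ at this configuration, with $\dot z_s\in L_{z_s}$. In the coordinates of batch $g$, it reads
$$\Delta_\lambda\xi_g+\xi_g'=-\sum_{s\notin I_g}\dot v_s\otimes z_s^g,$$
with $\xi_g\in W_g$ and $\xi_g'\in W_g'$. The component of $\xi_g$ in $\mathbb C^R\otimes S_g^0$ is $\sum_{s\in I_g}\dot v_s\otimes z_s^g$. By (5) and directness,
$$\lambda\max_{s\in I_g}\|\dot v_s\|\le C\max_s\|\dot v_s\|,$$
where $C$ does not depend on $\lambda$.

Every state lies in some $I_g$. For large $\lambda$, this forces all $\dot v_s=0$. Then (5) gives $\xi_g=0$, and so $\xi_g'=0$. Directness gives $\dot z_s=0$ for all $s$. ∎

### A.7 Proof of Proposition 2(b)

Keep the notation $p,q,\delta,d$. Let $\Lambda_0,\Lambda_1,\dots$ be general spaces of the form $\Lambda(v,z)$, and put
$$k_j=\dim\big(\Lambda_0\cap(\Lambda_1+\dots+\Lambda_j)\big).$$
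This sequence is nondecreasing and bounded by $D$. We claim that $0<k_j=k_{j+1}$ implies $j\ge n^*$.

Suppose $0<k_j=k_{j+1}$. Then
$$\Lambda_0\cap(\Lambda_1+\dots+\Lambda_j)=\Lambda_0\cap(\Lambda_1+\dots+\Lambda_{j+1})=\Lambda_0\cap(\Lambda_2+\dots+\Lambda_{j+1}).$$
Replacing the summands one at a time shows that this intersection depends only on $\Lambda_0$. Call it $K(\Lambda_0)$, and let $K$ be the span of $K(\Lambda)$ over general $\Lambda$. Then $K$ lies in the sum of $j$ general spaces, and $\Lambda_0\cap K=K(\Lambda_0)$.

Write $x\in K$ as $x_1+\dots+x_j$ with $x_i\in\Lambda_i$. Since $K\subseteq\Lambda_2+\dots+\Lambda_{j+1}$, the vector $x_1$ lies in that sum too. So $x_1\in K(\Lambda_1)$. The same holds for each $x_i$, and therefore
$$\dim K\le jk_j.\tag{6}$$

The space $K$ is invariant under every linear symmetry of the family $\Lambda(v,z)$. Invariance under $GL_R$ gives $K=\mathbb C^R\otimes K'$. Under linear changes of the $u^a$ and $w^a$, the space $\mathbb C^N$ splits into pairwise non-isomorphic irreducible pieces. These are the constant coordinate and the blocks $u^a$, $w^a$ and $u^a\otimes w^a$. So $K'$ is a sum of such pieces.

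Now use translations of $u^a$ and $w^a$. If $K'$ contains the constant coordinate, it is all of $\mathbb C^N$. In that case (6) gives $j\ge RN/D=n^*$.

Otherwise $k_j=\dim(L_z\cap K')$. If $K'$ contains the block $u^a$ or $w^a$, translations show that it contains $u^a\otimes w^a$. Each action therefore contributes one of the following to the pair $(k_j,\dim K')$:
$$(0,0),\quad(0,pq),\quad(p,pm),\quad(q,qr),\quad(\delta,d).$$
We have $m\delta-d=(m-1)^2$ and $r\delta-d=(r-1)^2$. So in each pair, the second entry is at least $d/\delta$ times the first. Now (6) gives $j\ge Rd/\delta\ge n^*$, which proves the claim.

Finally, suppose $n\le n^*-D+1$ and $k_{n-1}>0$. The claim gives $k_{j+1}>k_j$ for $j=n-1,\dots,n+D-2$. Then $k_{n+D-1}>D$, which is impossible. Hence $k_{n-1}=0$, and the $n$ spaces are independent. ∎

### A.8 Proof of Theorem 2

Let $Y$ be the closure of $\{v\otimes z:v\in\mathbb C^R,\ z\in X\}$. It is an irreducible cone that spans $\mathbb C^R\otimes\mathbb C^N$. Its tangent space at a general point is $\Lambda(v,z)$.

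Its Gauss map is generically injective. Indeed, suppose $\mathbb C^R\otimes x\subseteq\Lambda(v,z)$. Since $R\ge2$, reducing the first factor modulo $v$ gives $x\in\mathbb Cz$. So the tangent space determines $z$. Reducing the second factor modulo $z$ then determines the line of $v$.

In case (a), $R<n\le\theta R-1$ implies $\theta>1$. Thus in both cases, Proposition 2 shows that $n+1$ general tangent spaces are independent. By Fact 2, the summands $v_s\otimes z_s$ of a general core matrix are unique up to order. Each summand determines $v_s$ and $z_s$, because the first coordinate of $z_s$ is 1.

So the factorization $VZ$ is unique for a generic POMDP. Since $n\le n^*<N$ and $r\ge2$, Proposition 1 shows that the POMDP is identifiable. ∎
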